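# Nearly Tight Communication Bounds for Decentralized PITC Data Fusion with a Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In the D²FAS algorithm of Chen et al. (2012), mobile sensors reproduce the partially independent training conditional (PITC) approximation of a Gaussian process. Each sensor broadcasts a summary of $O(m^2)$ numbers, where $m$ is the size of a common support set, in place of its $n$ raw observations. This paper determines how many bits per sensor are needed, in the worst case, to reproduce the joint PITC predictive distribution in total variation. We assume a squared exponential kernel on a $p$-dimensional embedding of the road network. We also assume that the numbers of segments and sensors, the measurements, and the noise variance and its inverse are polynomially bounded in $m$. Up to a factor $m^{o(1)}$, the answer is
$$\min\{\,n,\ \ m(\log m)^{p/2},\ \ m^2\,\}.$$
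The upper bound uses one deterministic broadcast and has inverse polynomial error. The lower bound holds for two sensors with unit signal-to-noise ratio, against interactive randomized protocols with error $1/4$. So the summaries can be compressed to nearly linear size in any fixed dimension, while the exponent $2$ is optimal once $n\ge m^2$ and $p\ge 2\log m/\log\log m$.

## 1 Introduction

A fleet of sensors that monitors a road network has to combine its observations over a wireless channel. The decentralized data fusion and active sensing (D²FAS) algorithm (Chen et al., 2012) does this under a *Gaussian process* (GP) model. It embeds the road segments in a Euclidean space, applies a squared exponential kernel, and has each sensor reduce its data to a vector and a matrix indexed by $m$ support segments. Adding these summaries recovers the PITC approximation (Quiñonero-Candela and Rasmussen, 2005) exactly. The messages do not grow with the data, but they grow quadratically with the support set.

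Is this quadratic growth necessary? The question raises three issues, which we discuss along with earlier work.

**Size of summaries.** Later fusion and parallel regression methods also exchange $m\times m$ matrices (Chen et al., 2013a,b; Gal et al., 2014). The closest positive result is that of Viset et al. (2024). They show that the precision matrix of certain polynomial and Fourier bases is determined by $O(m)$ numbers in fixed dimension. Their matrix is a sum with one term per observation. A PITC summary has no such form, because it inverts a matrix that couples all of a sensor's observations. Our compression handles this coupling, for arbitrary support sets and observed locations.

**Lower bounds.** Quadratic communication bounds are known for distributed linear systems (Vempala et al., 2020), where the parties hold arbitrary matrices. A sensor only holds a subset of a network whose kernel everyone knows, so those bounds do not directly apply. Other results concern the transmission of inner products for GP learning (Tavassolipour et al., 2017) or the statistical risk of nonparametric estimation under a bit budget (Zhu and Lafferty, 2018). We know of no earlier superlinear lower bound for PITC summaries with this kernel.

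**Role of the dimension.** Dimension governs the running time of linear algebra on kernel matrices (Alman et al., 2020). Spatial structure has also been studied for banded GP approximations (Kassi et al., 2026) and for posterior covariances (Cai et al., 2024). For communication, the relevant quantity is the number of independent bits that the posterior can carry between support points. We determine its exponent for every dimension.

With polynomially bounded parameters, the contributions of this paper are:

- Compressing a local summary to $O(m\log^{p+1}m)$ bits for fixed $p$, with an explicit bound for growing $p$ (Section 3);
- Constructing instances on which a sensor must transmit nearly as much as its raw data, up to a subpolynomial factor, even at constant total variation error (Section 4);
- Matching the two bounds up to a factor $m^{o(1)}$ for all $n$ and $p$, and showing that PITC can need almost quadratically more communication than its fully independent counterpart, FITC (Section 5).

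## 2 Gaussian Process Data Fusion

Identify each road segment in a finite set $V$ with its embedded point in $\mathbb R^p$, measured in units of the length-scales. After centering and scaling, the measurements $Z_s$ are jointly Gaussian with mean zero and covariance
$$\Sigma_{ss'}=\kappa(s,s')+\sigma^2\delta_{ss'},\qquad \kappa(x,y)\triangleq e^{-|x-y|^2/2}.$$
Two segments may share a point, in which case we call them *twins*; their noises are independent. We write $\mu_{A|B}$ and $\Sigma_{AA|B}$ for the mean and covariance of $Z_A$ given $Z_B=z_B$. Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 1 (Summaries; Chen et al., 2012).** Let $U\subset V$ be a support set of size $m$. Sensor $k\in\{1,\dots,K\}$ observes $D_k\subset V\setminus U$. Its local summary is
$$\dot z^k\triangleq\Sigma_{UD_k}\Sigma_{D_kD_k|U}^{-1}z_{D_k},\qquad \dot\Sigma^k\triangleq\Sigma_{UD_k}\Sigma_{D_kD_k|U}^{-1}\Sigma_{D_kU}.$$
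The global summary is $\ddot z\triangleq\sum_k\dot z^k$ and $\ddot\Sigma\triangleq\Sigma_{UU}+\sum_k\dot\Sigma^k$.

On $U$, the resulting PITC predictive distribution is $\mathcal N(\overline\mu,\overline\Sigma)$, where
$$\overline\mu=\Sigma_{UU}\ddot\Sigma^{-1}\ddot z,\qquad \overline\Sigma=\Sigma_{UU}\ddot\Sigma^{-1}\Sigma_{UU}.\tag{1}$$
Applying Bayes' rule to each sensor's data rewrites (1) in the committee form of Tresp (2000):
$$\overline\Sigma^{-1}=\Sigma_{UU}^{-1}+\sum_k\big(\Sigma_{UU|D_k}^{-1}-\Sigma_{UU}^{-1}\big),\qquad \overline\mu=\overline\Sigma\sum_k\Sigma_{UU|D_k}^{-1}\mu_{U|D_k}.\tag{2}$$
FITC is obtained by replacing $\Sigma_{D_kD_k|U}$ with its diagonal in Definition 1.

### 2.1 Communication Model

An *instance* specifies the embedded set $V$, the support set $U$, the noise variance, the number of sensors, and a bound $|D_k|\le n$. All of this is common knowledge. Only $(D_k,z_{D_k})$ is private to sensor $k$. The instance has *size* $N\ge3$ if $|V|$, $K$, $\sigma^2$, $\sigma^{-2}$ and all admissible $|z_s|$ are at most $N$. Let $\ell\triangleq\log N$.

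**Definition 2 (Fusion Protocol).** The sensors broadcast bits over any number of rounds. They may use shared randomness and unrestricted local computation. The protocol is *$\varepsilon$-accurate* if, on every input, each sensor outputs with probability at least $2/3$ a distribution within total variation distance $\varepsilon$ of $\mathcal N(\overline\mu,\overline\Sigma)$. Its *cost* is the largest number of bits that any one sensor ever sends.

*Remark.* The D²FAS prediction at any set $Y$ is obtained by passing (1) through the prior conditional law of $Z_Y$ given $Z_U$. This cannot increase total variation distance. Accuracy on $U$ therefore gives the same accuracy on every $Y$.

## 3 Compressed Data Fusion

By (2), it suffices for each sensor to transmit its own posterior on $U$. An entry of the posterior covariance depends appreciably only on nearby observations, so the sensor can work one neighborhood at a time. Where support points are few, it sends covariance entries. Where they are many, it sends a low-dimensional description of the locations it has observed.

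Fix a radius $\rho$, an integer $F$ and a precision $\tau$. Let $\mathcal C$ be a maximal $\rho$-separated subset of $U$. For $c\in\mathcal C$, put
$$V_c\triangleq\{s\in V:|s-c|\le2\rho\},\qquad U_c\triangleq U\cap V_c,\qquad \Gamma_c\triangleq[\kappa(s,s')^2]_{s,s'\in V_c}.$$

**Definition 3 (Compressed Summary).** Sensor $k$ sends $\mu_{U|D_k}$ and, for each $c\in\mathcal C$:

- the matrix $\Sigma_{U_cU_c|D_k\cap V_c}$, if $|U_c|^2\le F$;
- otherwise, the coordinates of the indicator vector of $D_k\cap V_c$ along the leading $\min\{F,|V_c|\}$ orthonormal eigenvectors of $\Gamma_c$.

Every number is rounded to a multiple of $\tau$.

**Theorem 1 (Compression).** *There is an absolute constant $C$ such that the following hold for every instance of size $N$ with $1\le p\le\ell$.*

**A.** *For suitable $\rho,F,\tau$, one broadcast of the compressed summaries gives a deterministic $(1/N)$-accurate protocol of cost at most*
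$$m\,\ell\,(C\ell^2/p)^{p/2}.$$

**B.** *If the target is FITC instead of PITC, cost $m\,\ell\,(C\ell/p)^{p/2}$ suffices.*

Appendix A contains the proof.

*Remark.* The exponent $p/2$ comes from the choice between the two encodings, through the inequality $\min\{|U_c|^2,F\}\le|U_c|\sqrt F$. The theorem saves communication only; we claim no saving in running time.

## 4 Incompressible Local Summaries

The lower bound uses observations to create correlations that the prior lacks. When a flat sheet is densely observed, the posterior correlations within it extend far beyond one length-scale. We attach a sheet to each support point and arrange the sheets as the rows and columns of a crossbar. One optional observation at each crossing then controls the covariance between the corresponding two support points.

**Definition 4 (Crossbar).** Given points $a_1,\dots,a_r\in\mathbb R^q$, a finite set $\Lambda_0\subset\mathbb R^q$ and a height $h$, the crossbar consists of the following distinct segments in $\mathbb R^q\times\mathbb R^q\times\mathbb R$, for $1\le i,j\le r$:

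- the support segments $U^+=\{(a_i,0,h)\}$ and $U^-=\{(0,a_j,-h)\}$;
- the sheet segments $D_0=\{(a_i,y,h):y\in\Lambda_0\}\cup\{(y,a_j,-h):y\in\Lambda_0\}$;
- the switches $S=\{s_{ij}=(a_i,a_j,0)\}$.

A matrix $M\in\{0,1\}^{r\times r}$ is encoded by the observed set $D_M\triangleq D_0\cup\{s_{ij}:M_{ij}=1\}$.

**Theorem 2 (Lower Bound).** *Let $q$ be a sufficiently large integer, $Q\triangleq(\log q)^q$ and $r\triangleq\lceil q^q/Q\rceil$. For every integer $J\ge\exp(q\sqrt{\log q})$, there is an instance with*
$$p=2q+1,\qquad K=2,\qquad \sigma=1,\qquad m=2rJ,\qquad n\le|V|\le Jr^2Q^6$$
*and measurements in $\{-1,0,1\}$, on which each of the following has cost at least $Jr^2/5$:*

**A.** *every $(1/4)$-accurate protocol;*

**B.** *every deterministic protocol with one simultaneous broadcast whose sensors output just the mean $\overline\mu$, to within Euclidean distance $1$.*

Appendix B contains the proof.

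*Remark 1.* The direct effect of a switch on its covariance entry is smaller than $1/r$, so individual bits cannot be read at constant accuracy. The proof shows instead that most bits can be decoded together. Its main task is to control the interactions among the $r^2$ switches.

*Remark 2.* Up to an arbitrarily small perturbation that preserves the theorem, these instances arise from the graph-based kernel of Chen et al. (2012), with each observed set forming a walk (Appendix B.5). The road graph used there is complete, and the support set is part of the construction.

## 5 Communication Overhead

Fix $c_0\ge3$ and let $N=m^{c_0}$. Let $B_\varepsilon(m,n,p)$ be the least cost of an $\varepsilon$-accurate protocol, maximized over instances of size $N$ with the given $m$, $n$ and $p$.

**Theorem 3 (Optimal Exponent).** *As $m\to\infty$, uniformly over $1\le n\le N$, $p\ge1$ and $1/N\le\varepsilon\le1/4$,*
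$$B_\varepsilon(m,n,p)=m^{o(1)}\cdot\min\{\,n,\ m(\log m)^{p/2},\ m^2\,\}.$$

Appendix C derives this from Theorems 1 and 2. The first and third terms are the two options compared by Chen et al. (2012): raw data and full summaries. The middle term is the only further polynomial saving available. For $n\ge m^2$, the theorem reads as follows.

| Embedding dimension | Bits per sensor |
|---|---|
| $p=o(\log m/\log\log m)$ | $m^{1+o(1)}$ |
| $p\sim\beta\log m/\log\log m$, with $0<\beta<2$ | $m^{1+\beta/2+o(1)}$ |
| $p\ge2\log m/\log\log m$ | $m^{2+o(1)}$ |

*Remark 1.* The exponent does not improve with interaction, with randomization, or when the error is relaxed from $1/N$ to $1/4$.

*Remark 2.* By Theorem 1B, FITC needs only $m^{1+o(1)}$ bits whenever $p=o(\log m)$. At $p=\lceil2\log m/\log\log m\rceil$ and $n\ge m^2$, PITC needs $m^{2-o(1)}$. The gap is the cost of retaining the residual correlations among a sensor's own observations.

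## 6 Conclusion

For the squared exponential kernel with polynomially bounded parameters, this paper determines the worst-case communication of PITC data fusion up to a factor $m^{o(1)}$. The summaries of D²FAS can be made nearly linear in low dimension. In the worst case, their exponent cannot be improved from dimension $2\log m/\log\log m$ onward, provided a sensor may hold $m^2$ observations.

The results are asymptotic, and we make no claim about savings at small support sizes. The lower bounds concern the joint distribution or the whole mean vector, not a constant error per segment. It remains open whether they hold on planar road graphs or for greedily selected support sets.

## A Proof of Theorem 1

Let $\phi(x)=\kappa(x,\cdot)$, a unit vector in the reproducing kernel Hilbert space of $\kappa$. For $D\subset V$, put $T_D\triangleq\sigma^{-2}\sum_{s\in D}\phi(s)\phi(s)^\top$ and
$$\kappa_D(x,y)\triangleq\kappa(x,y)-\kappa(x,D)\Sigma_{DD}^{-1}\kappa(D,y)=\langle\phi(x),(I+T_D)^{-1}\phi(y)\rangle.\tag{3}$$
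Then $|\kappa_D|\le1$, and $\Sigma_{UU|D}=\kappa_D(U,U)+\sigma^2I$ when $D\cap U=\emptyset$. For disjoint $D$ and $E$, conditioning in two stages gives
$$\kappa_{D\cup E}(x,y)=\kappa_D(x,y)-\kappa_D(x,E)\big(\kappa_D(E,E)+\sigma^2I\big)^{-1}\kappa_D(E,y).\tag{4}$$

We need a crude decay estimate, which follows from the conjugation method of Combes and Thomas (1973).

**Lemma 1.** *For all $D\subset V$ and $x,y\in\mathbb R^p$, we have $|\kappa_D(x,y)|\le10N^2e^{-|x-y|/(2\sqrt\ell)}$.*

*Proof.* Assume $x\ne y$. Let $\theta$ be the vector of length $1/(2\sqrt\ell)$ in the direction of $x-y$. For a standard Gaussian vector $\xi$,
$$\kappa^\theta(a,a')\triangleq e^{\theta\cdot(a-a')}\kappa(a,a')=e^{|\theta|^2/2}\,\mathbb E\big[e^{-i\xi\cdot\theta}e^{i\xi\cdot(a-a')}\big]\in[0,2].$$
So, for a real unit vector $f$ indexed by $D$,
$$f^\top\kappa^\theta(D,D)f=e^{|\theta|^2/2}\,\mathbb E\Big[\cos(\xi\cdot\theta)\Big|\sum_sf_se^{i\xi\cdot s}\Big|^2\Big]\ge-2N\Pr\big(|\xi\cdot\theta|>\tfrac\pi2\big).$$
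The right side is at least $-2N^{1-\pi^2/2}\ge-\sigma^2/2$. Hence $\kappa^\theta(D,D)+\sigma^2I$ has an inverse of norm at most $2N$. Conjugating (3) by $\mathrm{diag}(e^{\theta\cdot s})$ gives
$$e^{\theta\cdot(x-y)}\kappa_D(x,y)=\kappa^\theta(x,y)-\kappa^\theta(x,D)\big(\kappa^\theta(D,D)+\sigma^2I\big)^{-1}\kappa^\theta(D,y),$$
whose absolute value is at most $2+8N^2$. ∎

Let $b$ be a large absolute constant, to be chosen last, and set
$$\tau=N^{-b},\quad \rho=2b\ell^{3/2},\quad \Omega=\sqrt{(8b+2)\ell},\quad d=\lceil3e^2\Omega\rho\rceil,\quad F=\binom{d+p}{p}.$$
Call a quantity *negligible* if it is at most $N^{O(1)}\tau$, with an exponent independent of $b$. The next lemma is a truncated expansion of the kind used by Greengard and Strain (1991).

**Lemma 2.** *At most $F$ eigenvalues of $\Gamma_c$ exceed $2N\tau^2$.*

*Proof.* Translate $c$ to the origin. Then $\Gamma_c$ is the Gram matrix of the functions $\xi\mapsto e^{i\sqrt2\,\xi\cdot s}$ under the standard Gaussian measure. Replace each function by its Taylor polynomial of degree $d$ on $\{|\xi|\le\Omega\}$, and by zero elsewhere. The replacements lie in a space of dimension $F$.

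On $\{|\xi|\le\Omega\}$, the error is at most $(3\Omega\rho)^{d+1}/(d+1)!\le e^{-d}\le\tau$. The complement has probability at most $2^{p/2}e^{-\Omega^2/4}\le\tau^2$. So the squared errors sum to at most $2N\tau^2$, and the min-max principle proves the claim. ∎

**Decoding a neighborhood.** Write $D=D_k$. We show that $\kappa_{D\cap V_c}(U_c,U_c)$ can be recovered with negligible error. This is immediate for the first encoding in Definition 3.

For the second, let $f$ be the indicator vector of $D\cap V_c$, and let $\tilde f$ be its reconstruction from the rounded coordinates. In Hilbert–Schmidt norm,
$$\Big\|\sum_{s\in V_c}(f_s-\tilde f_s)\phi(s)\phi(s)^\top\Big\|_{HS}^2=(f-\tilde f)^\top\Gamma_c(f-\tilde f)\le2N^2\tau^2+N^2\tau^2.$$
The first term is the truncation error from Lemma 2, and the second is the rounding error. The receiver thus knows $T_{D\cap V_c}$ with negligible error. Since $I+T_{D\cap V_c}\succeq I$, substituting the estimate in (3) also causes negligible error.

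**Decoding the covariance.** Consider a pair $\{u,u'\}$ in $U$. If $|u-u'|>\rho$, estimate $\kappa_D(u,u')$ by zero. The error is negligible by Lemma 1.

Otherwise choose $c\in\mathcal C$ within distance $\rho$ of $u$. Both points lie in $U_c$, and every point of $D\setminus V_c$ is farther than $\rho$ from $u$. By (4) and Lemma 1, $\kappa_{D\cap V_c}(u,u')$ differs negligibly from $\kappa_D(u,u')$.

**Fusion.** We have $N^{-1}I\preceq\Sigma_{UU|D_k}\preceq\Sigma_{UU}\preceq2NI$. So every matrix inverted in (2) has eigenvalues between $N^{-O(1)}$ and $N^{O(1)}$, and every vector there has norm $N^{O(1)}$. Evaluating (2) on the decoded quantities therefore gives $\overline\mu$ and $\overline\Sigma$ with negligible error. The Kullback–Leibler divergence between the two Gaussians is then negligible. For large enough $b$, Pinsker's inequality gives accuracy $1/N$.

**Cost.** By comparing volumes, each support point lies in at most $5^p$ of the sets $U_c$. The number of transmitted values is therefore at most
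$$m+\sum_c\min\{|U_c|^2,F\}\le m+5^pm\sqrt F.$$
Each value takes $O(\ell)$ bits. Since $F\le(e(d+p)/p)^p$ and $d=O(\ell^2)$, part A follows.

**Part B.** For FITC,
$$\dot\Sigma^k_{uu'}=\sum_{s\in D_k}f_s\,\kappa(u,s)\kappa(s,u'),\qquad f_s=\Sigma_{ss|U}^{-1}\le N.$$
Take $\rho=\sqrt{8b\ell}$. A term is negligible if $|u-s|>\rho$ or $|u-u'|>\rho$. Send $\dot z^k$ entrywise. For each $c$, send either the partial sums over $D_k\cap V_c$ for $u,u'\in U_c$, or the leading coordinates of the weight vector $f$ on $V_c$, extended by zero outside $D_k$.

The partial sums are matrix entries of the operator $\sum_{s\in V_c} f_s\phi(s)\phi(s)^\top$, so they are decoded as before. Formula (1) is stable because $\ddot\Sigma\succeq N^{-1}I$. Lemma 2 now holds with $d=O(\ell)$, which gives the stated cost. ∎

## B Proof of Theorem 2

Throughout this appendix, $\sigma=1$, inequalities are asserted for sufficiently large $q$, and implied constants are absolute. Put
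$$w=\sqrt q\,(\log q)^{1/4},\qquad \eta=e^{-w^2/20},\qquad R=q^{3/2},\qquad R_1=q^{3/2}\log^2q.$$
For every constant $C$, we eventually have
$$e^{Cq}\le Q,\qquad Q^C\le\eta^{-1},\qquad \eta^{-C}\le q^q.$$
The ball $\mathbb B_t\subset\mathbb R^q$ of radius $t$ has volume $(\Theta(t/\sqrt q))^q$. In particular, $\mathrm{vol}(\mathbb B_{2R_1})\le q^qQ^3/2$.

Let $x$ belong to a $w$-separated subset of $\mathbb R^q$. At most $(2j+3)^q\le5^{jq}$ points of the set have distance from $x$ in $[jw,(j+1)w)$, for $j\ge1$. Summing over its other points $y$ gives
$$\sum_{y\ne x}e^{-|x-y|^2/6}\le\sum_{j\ge1}\big(5^qe^{-w^2/6}\big)^j\le\eta^3.\tag{5}$$

### B.1 A Single Sheet

**Lemma 3.** *There are a finite set $\Lambda_0\subset\mathbb R^q$, $w$-separated points $a_1,\dots,a_r\in\mathbb R^q$, a function $v$ of Hilbert space norm at most $1$, and a number $g$ such that, with $T=\sum_{y\in\Lambda_0}\phi(y)\phi(y)^\top$:*

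*(a) $|\Lambda_0|\le rQ^5$ and $\|T\|\le2Q$;*

*(b) $\|(I+T)v-\phi(0)\|\le\eta^2$;*

*(c) $v(a_j)=g$ for every $j$, and $rg^2\ge Q^{-9}$.*

*Proof.* Write $\kappa(x)=\kappa(x,0)$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Then $\hat\kappa(\xi)=(2\pi)^{q/2}e^{-|\xi|^2/2}$, and the squared Hilbert space norm of $f$ is $(2\pi)^{-q}\int|\hat f|^2/\hat\kappa$.

*Step 1: the lattice.* The Minkowski–Hlawka theorem gives a lattice packing of equal balls in $\mathbb R^q$ with density at least $2^{-q}$ (Conway and Sloane, 1999, Ch. 1). So there is a lattice $\Lambda^*$ with minimum distance $w$ and covolume between $\mathrm{vol}(\mathbb B_{w/2})$ and $\mathrm{vol}(\mathbb B_w)$.

Let $\Lambda=\{y:y\cdot\omega\in2\pi\mathbb Z\text{ for all }\omega\in\Lambda^*\}$. It has $\lambda=(2\pi)^{-q}\,\mathrm{covol}(\Lambda^*)$ points per unit volume. The number $\alpha\triangleq(2\pi)^{q/2}\lambda$ equals $(\Theta(\log^{1/4}q))^q$, so $e^{2q}\le\alpha\le Q$. Poisson summation and (5) give, for every $x$,
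$$\sum_{y\in\Lambda}\kappa(x-y)=\alpha\sum_{\omega\in\Lambda^*}e^{-|\omega|^2/2}e^{i\omega\cdot x}\le2\alpha.\tag{6}$$
For $t\ge2\sqrt q$, integrate (6) over $\mathbb B_{2t}$. Each lattice point in $\mathbb B_t$ contributes at least $1$, so
$$|\Lambda\cap\mathbb B_t|\le2\alpha\,\mathrm{vol}(\mathbb B_{2t}).\tag{7}$$
Take $\Lambda_0=\Lambda\cap\mathbb B_{R_1}$. Then (7) gives $|\Lambda_0|\le q^qQ^4\le rQ^5$. The row sums of its Gram matrix are at most $2\alpha$ by (6), which bounds $\|T\|$. This proves (a).

*Step 2: the function.* Define $v$ by
$$\hat v(\xi)=\frac{\hat\kappa(\xi)}{1+\lambda\hat\kappa(\xi)}=\frac{(2\pi)^{q/2}}{e^{|\xi|^2/2}+\alpha}.$$
Up to scaling, this is the equivalent kernel studied by Sollich and Williams (2004). It is a real radial Schwartz function and satisfies $v+\lambda\kappa*v=\kappa$. Since $0\le\hat v\le\hat\kappa$, we have $\|v\|\le1$.

Let $t_0=(\log4\alpha)^{-1/2}$. For $0\le t\le t_0$ and $\xi=(\xi_1,\xi_\perp)$, put $Z=\exp\big(((\xi_1+it)^2+|\xi_\perp|^2)/2\big)$. If $|t\xi_1|\le\pi/2$, then $\mathrm{Re}\,Z\ge0$. Otherwise $|Z|\ge\exp(\pi^2/(8t_0^2)-1/2)\ge2\alpha$. In both cases $|Z+\alpha|\ge|Z|/2$.

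We may therefore shift $\xi_1$ by $it_0$ in the Fourier inversion formula. By radial symmetry, this gives $|v(y)|\le4e^{-t_0|y|}$. Since $t_0R_1\ge q\log^{3/2}q$, summing over shells of width $R_1$ and using (7) yields
$$\sum_{y\in\Lambda\setminus\Lambda_0}|v(y)|+\int_{|y|>R_1}v^2\le O(1)\sum_{j\ge1}(j+1)^qq^qQ^4e^{-jt_0R_1}\le q^{-q}.\tag{8}$$

*Step 3: proof of (b).* We have
$$(I+T)v-\phi(0)=\sum_{y\in\Lambda_0}v(y)\phi(y)-\lambda\kappa*v.$$
By (8), extending the sum to $\Lambda$ changes it by at most $q^{-q}$ in norm. By Poisson summation, the extended sum has Fourier transform $\lambda\hat\kappa(\xi)\sum_{\omega\in\Lambda^*}\hat v(\xi+\omega)$. The term $\omega=0$ cancels $\lambda\kappa*v$. Each other term has squared norm at most
$$\lambda^2(2\pi)^{-q}\int\hat\kappa(\xi)\,\hat\kappa(\xi+\omega)^2\,d\xi=\alpha^23^{-q/2}e^{-|\omega|^2/3}.$$
By (5), the total error is at most $\alpha\eta^3+q^{-q}\le\eta^2$.

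*Step 4: a one-dimensional tail estimate.* Let $e^q\le\nu\le\alpha$, and let $\gamma$ be the standard normal density on $\mathbb R$. Define $f_\nu$ by $\hat f_\nu(\xi)=(e^{\xi^2/2}+\nu)^{-1}$. Then $|f_\nu|\le1$ and $f_\nu+\nu\gamma*f_\nu=\gamma$.

Let $\zeta$ be the square root of $2\log\nu+2\pi i$ in the first quadrant. It satisfies
$$e^{-\zeta^2/2}=-1/\nu,\qquad \mathrm{Im}\,\zeta=\pi/\mathrm{Re}\,\zeta\le\pi/\sqrt{2q}.$$
The first identity says that the operator $f\mapsto f+\nu\gamma*f$ annihilates $e^{i\zeta x}$. Put $\psi(x)=e^{i\zeta x}\mathbf 1_{\{|x|\le2R\}}$ and $\chi=\psi+\nu\gamma*\psi$. For $|x|\le R$,
$$|\chi(x)|\le\nu\int_{|y|>2R}\gamma(x-y)\,e^{|y|\,\mathrm{Im}\,\zeta}\,dy\le e^{-R^2/3},$$
because $\log\nu=o(R^2)$ and $\mathrm{Im}\,\zeta\le1$. Young's inequality gives
$$\|\chi\|_{L^2}\le(1+\nu)\,2\sqrt R\,e^{\sqrt2\pi q}\le\tfrac12\nu e^{5q}.$$
Since $\gamma$ is even,
$$\int\chi f_\nu=\int\psi\,(f_\nu+\nu\gamma*f_\nu)=\int\psi\gamma=-\frac1\nu+O(e^{-R^2}).$$
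The interval $[-R,R]$ contributes at most $2Re^{-R^2/3}$ to the first integral. Its complement therefore contributes at least $1/(2\nu)$ in absolute value. By Cauchy–Schwarz,
$$\int_{|x|>R}f_\nu^2\ge\alpha^{-4}e^{-10q}.\tag{9}$$

*Step 5: proof of (c).* The Fourier transform of $v$ in its last $q-1$ variables is
$$(2\pi)^{q/2}e^{-|\xi_\perp|^2/2}f_\nu(y_1),\qquad \nu=\alpha e^{-|\xi_\perp|^2/2}.$$
For $\xi_\perp\in[-1,1]^{q-1}$, we have $e^q\le\nu\le\alpha$. Plancherel's identity and (9) then give
$$\int_{|y_1|>R}v^2\ge\alpha^{-4}e^{-11q}\ge2Q^{-5}.$$
By (8), the shell $R\le|y|\le R_1$ carries at least $Q^{-5}$ of this integral. Its volume is at most $q^qQ^3$. So on some sphere of radius at least $R$, the radial function $v$ takes a value $g$ with $g^2\ge Q^{-8}q^{-q}$. Hence $rg^2\ge Q^{-9}$.

Take a maximal $w$-separated subset of this sphere. The balls of radius $w$ around its points cover the sphere, so their projections to a hyperplane cover a ball of radius $R$. The subset therefore has at least $(R/w)^{q-1}\ge r$ points. Choose $a_1,\dots,a_r$ among them. ∎

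### B.2 Coupling Between Support Points and Switches

Build the crossbar from Lemma 3 with $h=w/\sqrt{10}$, so that $e^{-h^2/2}=\eta$. Let $X_+$ and $X_-$ be the $r\times r^2$ matrices whose columns indexed by $s_{ij}$ are $ge_i$ and $ge_j$, respectively. Let $\delta=5\eta$.

**Lemma 4.** *We have $rg^2\le2$ and*
$$\kappa_{D_0}(U^\pm,S)=\eta(X_\pm+E_\pm),\qquad \kappa_{D_0}(S,S)=I+E,$$
*where $\|E_+\|,\|E_-\|,\|E\|\le\delta$.*

*Proof.* Let $\Phi$ have columns $\phi(a_1),\dots,\phi(a_r)$, and let $A=\Phi^\top\Phi$. By (5), $\|A-I\|\le\eta^3$, so $\|\Phi\|^2\le2$. Since $\Phi^\top v=g\mathbf 1$, we get $rg^2\le2$.

The feature map on $\mathbb R^q\times\mathbb R^q\times\mathbb R$ is the tensor product of the three feature maps. Let $b_+,b_-,b_0$ be the features of $h,-h,0\in\mathbb R$. Then $\langle b_\pm,b_0\rangle=\eta$, $\langle b_+,b_-\rangle=\eta^4$, and
$$T_{D_0}=\Phi\Phi^\top\otimes T\otimes b_+b_+^\top+T\otimes\Phi\Phi^\top\otimes b_-b_-^\top.$$
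The features of the switches are the columns of $\Phi_S=\Phi\otimes\Phi\otimes b_0$. We have $\|\Phi_S\|\le2$ and
$$\|\Phi_S^\top\Phi_S-I\|\le3\eta^3,\qquad \|\Phi_S^\top T_{D_0}\Phi_S\|\le32Q\eta^2.$$
Because $I-T_{D_0}\preceq(I+T_{D_0})^{-1}\preceq I$, formula (3) gives $\|E\|\le\delta$.

For a unit vector $x\in\mathbb R^r$, let $\psi=\Phi x\otimes v\otimes b_+$. Direct expansion gives
$$\begin{aligned}(I+T_{D_0})\psi-\Phi x\otimes\phi(0)\otimes b_+={}&\Phi x\otimes\big((I+T)v-\phi(0)\big)\otimes b_+\\&+\Phi(A-I)x\otimes Tv\otimes b_+\\&+\eta^4\,T\Phi x\otimes\Phi\Phi^\top v\otimes b_-.\end{aligned}$$
By Lemma 3, this has norm at most $\sqrt2\,\eta^2+O(Q\eta^3)\le2\eta^2$. Apply $\Phi_S^\top(I+T_{D_0})^{-1}$ to both sides. It follows that $\kappa_{D_0}(S,U^+)x$ is within $4\eta^2$ of $\Phi_S^\top\psi=\eta\,Ax\otimes g\mathbf 1$.

The latter vector is within $\sqrt2\,\eta^4$ of $\eta\,x\otimes g\mathbf 1=\eta X_+^\top x$. So $\|E_+\|\le\delta$. The argument for $E_-$ is symmetric. ∎

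### B.3 Interactions Among Switches

Define
$$\Psi(M)\triangleq-\eta^{-2}\kappa_{D_M}(U^+,U^-),\qquad \Delta(M)\triangleq\Psi(M)-\tfrac12g^2M.$$
We use two inequalities for a real function $f$ of independent uniform bits (O'Donnell, 2014, Chs. 2 and 9).

- *Poincaré:* $\mathrm{Var}f\le\frac14\sum_s\mathbb E(\partial_sf)^2$, where $\partial_sf$ is the change in $f$ when bit $s$ goes from $0$ to $1$.
- *Bonami:* $\mathbb Ef^4\le9^t(\mathbb Ef^2)^2$ if $f$ has degree at most $t$.

The second also holds for vector-valued $f$ with the Euclidean norm, because $(\mathbb E|f|^4)^{1/2}\le\sum_i(\mathbb Ef_i^4)^{1/2}$.

**Lemma 5.** *There is a set $G$ of at least $r^2/2$ switches such that, for uniformly random $M$,*
$$\mathbb E\,\big\|\Delta(M)-\mathbb E[\Delta(M)\mid M_{S\setminus G}]\big\|_F^2=O(\delta^2).$$

*Proof.* Let $P$ be the diagonal projection onto the switches observed under $M$, and let $W=P(2I+PEP)^{-1}P$. If switch $s$ is unobserved, then $We_s=0$. So (4) and Lemma 4 give
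$$\eta^{-1}\kappa_{D_M}(U^\pm,s)=X_\pm e_s+Y_\pm e_s,\qquad \kappa_{D_M}(s,s)=1+e_s^\top(E-EWE)e_s.\tag{10}$$
Here $Y_\pm$ is defined for every $M$ by
$$Y_\pm\triangleq E_\pm-(X_\pm+E_\pm)WE=E_\pm+\sum_{t\ge1}(X_\pm+E_\pm)\big(-\tfrac12PE\big)^t.$$
Let $Y_\pm^{(t)}$ be the term of index $t$, with $Y_\pm^{(0)}=E_\pm$. It is a polynomial of degree at most $t$ in the bits of $M$. Since $\|X_\pm+E_\pm\|\le2$, its operator norm is at most $4^{1-t}\delta$. It has $r$ rows, so its Frobenius norm is at most $4^{1-t}\delta\sqrt r$.

Put $\theta_s^\pm=(\mathbb E|Y_\pm e_s|^4)^{1/4}$. The inequalities of Bonami and Minkowski give
$$\Big(\sum_s(\theta_s^\pm)^2\Big)^{1/2}\le\sum_{t\ge0}3^{t/2}\big(\mathbb E\|Y_\pm^{(t)}\|_F^2\big)^{1/2}\le8\delta\sqrt r.$$
So, for each sign, at most $r^2/4$ switches have $\theta_s^\pm>16\delta/\sqrt r$. Let $G$ consist of the switches for which neither sign is exceptional.

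Fix $s=s_{ij}\in G$ and a matrix $M$ with $M_s=0$. By (4) and (10), observing $s$ increases $\Psi$ by
$$\frac{(ge_i+Y_+e_s)(ge_j+Y_-e_s)^\top}{2+O(\delta)}.$$
Subtracting $\frac12g^2e_ie_j^\top$ gives
$$\|\partial_s\Delta\|_F=O\big(\delta g^2+|g|\,|Y_+e_s|+|g|\,|Y_-e_s|+|Y_+e_s|\,|Y_-e_s|\big).$$
Conditioning on $M_s=0$ at most doubles the expectation of a nonnegative variable. Using $g^2\le2/r$, the bounds on $\theta_s^\pm$, and Cauchy–Schwarz for the last term, we obtain $\mathbb E\|\partial_s\Delta\|_F^2=O(\delta^2/r^2)$.

Now apply the Poincaré inequality entrywise in the bits of $G$, and average over the other bits. Since $|G|\le r^2$, the lemma follows. ∎

### B.4 Decoding

The instance consists of $J$ translated crossbars, together with an extra twin of each support segment for use in part B. Then $m=2rJ$ and
$$|V|\le J(4r+2r|\Lambda_0|+r^2)\le Jr^2Q^6.$$
Let $\mathbf M=(M^1,\dots,M^J)$ be uniformly random. Sensor 1 observes $D_{M^a}$ in copy $a$, with all measurements zero. Let $\Sigma(\mathbf M)$ be its posterior covariance on $U$.

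As the copies move apart, $\Sigma(\mathbf M)$ converges to the block-diagonal matrix $\Sigma^\circ(\mathbf M)$ of the isolated copies. Within one copy, the kernel matrix of the support points is within $\eta^3+2\eta^4$ of the identity. There are finitely many $\mathbf M$, so we can place the copies such that, with $\Gamma=\kappa(U,U)$,
$$\|\Sigma(\mathbf M)-\Sigma^\circ(\mathbf M)\|_F<\tfrac12\ \text{ for all }\mathbf M,\qquad \|\Gamma-I\|<\tfrac12.\tag{11}$$
In particular, $I\preceq\Sigma(\mathbf M)\preceq3I$. We first show that, in either part of the theorem, sensor 2 can find with probability at least $2/3$ some $\mathbf M'$ satisfying
$$\|\Sigma(\mathbf M')-\Sigma(\mathbf M)\|_F=O(1).\tag{12}$$

*Part A.* Give sensor 2 no data. By (2), the target is $\mathcal N(0,\Sigma(\mathbf M))$. Choose any $\mathbf M'$ whose target is within $1/4$ of sensor 2's output. When the protocol succeeds, such an $\mathbf M'$ exists and the two targets are within $1/2$ in total variation.

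The Bhattacharyya coefficient of two distributions is at least one minus their total variation distance. In terms of the eigenvalues $\lambda_i\le3$ of $\Sigma(\mathbf M)^{-1}\Sigma(\mathbf M')$, this says
$$\prod_i\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big)^{-1/4}\ge\frac12.$$
Hence $\sum_i(\lambda_i-1)^2\le180$, which gives (12).

*Part B.* Let sensor 2 observe the twins, with measurements $z\in\{-1,1\}^m$. Formula (2) gives
$$\overline\mu=\Pi_{\mathbf M}^{-1}Hz,\qquad H=\Gamma(2\Gamma+I)^{-1},\qquad \Pi_{\mathbf M}=\Sigma(\mathbf M)^{-1}+H\Gamma(\Gamma+I)^{-1}.$$
Choose any $\mathbf M'$ for which sensor 1 sends the same message. Then $|(\Pi_{\mathbf M}^{-1}-\Pi_{\mathbf M'}^{-1})Hz|\le2$ for every $z$. Averaging the square over $z$ shows that $\|(\Pi_{\mathbf M}^{-1}-\Pi_{\mathbf M'}^{-1})H\|_F\le2$. Moreover,
$$\Sigma(\mathbf M)-\Sigma(\mathbf M')=\Sigma(\mathbf M)\,\Pi_{\mathbf M}\big(\Pi_{\mathbf M}^{-1}-\Pi_{\mathbf M'}^{-1}\big)\Pi_{\mathbf M'}\,\Sigma(\mathbf M').$$
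The four outer factors and $H^{-1}$ have bounded norm by (11). So (12) holds again.

*Recovering the bits.* By (11) and (12), the blocks of $\Sigma(\mathbf M')$ give estimates $\widehat\Psi^a$ with
$$\sum_a\|\widehat\Psi^a-\Psi(M^a)\|_F^2=O(\eta^{-4}).$$
After the protocol ends, reveal the bits outside $G$ in every copy. Sensor 2 then forms
$$\widehat M^a=\frac2{g^2}\Big(\widehat\Psi^a-\mathbb E\big[\Delta(M^a)\mid M^a_{S\setminus G}\big]\Big).$$
By Lemma 5 and Markov's inequality, the squared deviations of the $\Delta(M^a)$ from their conditional means sum to $O(J\eta^2)$ with probability at least $5/6$. So, with probability at least $1/2$,
$$\sum_a\|\widehat M^a-M^a\|_F^2=O\big(g^{-4}(\eta^{-4}+J\eta^2)\big)=O\big(Jr^2Q^{18}\eta^2\big)=o(Jr^2).$$
The second equality uses $J\ge\eta^{-6}$ and Lemma 3(c). Rounding the entries therefore recovers all but at most a fraction $1/8$ of the $L=J|G|\ge Jr^2/2$ hidden bits.

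Fix the protocol's randomness and the revealed bits so that this recovery succeeds for at least half of the hidden strings. Sensor 2's guess is now determined by the bits sent by sensor 1. If the cost is $B$, there are at most $2^B$ possible guesses. A Hamming ball of radius $L/8$ contains at most $2^{0.55L}$ strings. Hence $2^{B+0.55L}\ge2^{L-1}$, and
$$B\ge0.45L-1\ge Jr^2/5.\qquad∎$$

### B.5 Realization by a Road Network

The argument uses the actual kernel only through the strict inequalities (11). It therefore survives any sufficiently small change in the pairwise distances. First perturb the points so that they are distinct.

Let all segments start and end at one junction. The road graph is then complete, and every set of segments forms a walk. As features, take the indicators of many independent random half-spaces, with uniform normals and with offsets uniform in a large symmetric interval. Discard constant features, so that each remaining feature has range $1$.

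A random half-space separates two points with probability proportional to their distance. By the law of large numbers, the standardized Manhattan distances can be made arbitrarily close to the Euclidean ones, after a common rescaling. By the triangle inequality, they are also the shortest path distances.

After this rescaling, our configuration has arbitrarily small loss in the multidimensional scaling problem of Chen et al. (2012). Any minimizer has no larger loss, so its pairwise distances are arbitrarily close to ours. Setting every length-scale equal to the scale factor gives a kernel that satisfies (11).

## C Proof of Theorem 3

**Upper bound.** Sending segment indices and rounded measurements costs $O(n\ell)$ bits. Sending rounded local posteriors costs $O(m^2\ell)$ bits. Both methods are $(1/N)$-accurate by the fusion step of Appendix A.

The middle term of the minimum matters only when $p\le2\log m/\log\log m$. In that case $p\le\ell$, and Theorem 1A gives cost at most
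$$m(\log m)^{p/2}\cdot\ell\,\Big(\frac{Cc_0^2\log m}{p}\Big)^{p/2}.$$
For large $m$, the last factor increases with $p$ throughout this range. It is therefore at most
$$\exp\Big(O\Big(\frac{\log m\,\log\log\log m}{\log\log m}\Big)\Big)=m^{o(1)}.$$

**Lower bound.** It suffices to treat $\varepsilon=1/4$. We first show that $B_{1/4}\ge\min\{n,m\}$. Place $m$ support points far apart, each with a twin, and take $\sigma=1$. Let sensor 1 observe $\min\{n,m\}$ of the twins, with measurements $\pm N$, and give sensor 2 no data.

Two different sign patterns give means that differ by at least $N/2$ in some coordinate, while the variances are at most $2$. Their targets are thus more than $1/2$ apart in total variation. So sensor 2 recovers the signs with probability at least $2/3$, which requires $\min\{n,m\}$ bits.

Now put $t=\min\{n/m,\ (\log m)^{p/2},\ m\}$, so that the claimed value is $m^{1+o(1)}t$. Fix $\theta\in(0,1/2)$. If $t\le m^{2\theta}$, the preceding bound is at least $m^{1-2\theta}t$. Otherwise, set
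$$q=\Big\lfloor\frac{\log(tm^{-\theta})}{\log\log m}\Big\rfloor,\qquad J=\Big\lfloor\frac m{2r}\Big\rfloor,$$
with $r$ and $Q$ as in Theorem 2.

Here $q=\Theta(\log m/\log\log m)$, so $\log q\sim\log\log m$. It follows that $r=tm^{-\theta+o(1)}$, while $Q$ and $\exp(q\sqrt{\log q})$ are both $m^{o(1)}$. For large $m$, the three bounds on $t$ give
$$Jr^2Q^6\le mt\le n,\qquad 2q+1\le p,\qquad J\ge m^{\theta-o(1)}\ge\exp(q\sqrt{\log q}).$$
So Theorem 2A applies.

Pad its instance with zero coordinates to reach dimension $p$, and with extra support segments to reach exactly $m$. Only sensor 1 holds data in part A, so the marginal of the target on the original support set is unchanged. The padded instance has at most $m^2+m\le N$ segments. Its cost is at least
$$Jr^2/5=m^{1-\theta+o(1)}t.$$
These estimates are uniform in $n$ and $p$. Since $\theta$ can be arbitrarily small, the theorem follows. ∎
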